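\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\def\1{\mathbf{1}}
\def\0{\mathbf{0}}

\begin{document}
\title{\LARGE\bf A short Lyapunov proof of the threshold theorem\\ for the network SIRS epidemic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the deterministic Susceptible-Infected-Recovered-Susceptible (SIRS) model on a finite, strongly connected network, with bilinear incidence, arbitrary positive recovery and loss-of-immunity rates, and no births or deaths. Gatti and Como proved that, when the basic reproduction number $R_0$ exceeds $1$, the disease-free equilibrium is unstable and attracts only the infection-free states, while the unique endemic equilibrium is locally asymptotically stable. We deduce all these statements, uniqueness included, from one elementary identity at a single node, with no linearization. The identity yields a strict Lyapunov function: the classical logarithmic one, with the recovered term of each node multiplied by that node's endemic infected fraction. The same proof shows that, for $R_0>1$, the endemic equilibrium attracts every state in which the infection is present, as Gatti and Como conjectured.
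\end{abstract}

\section{Introduction}\label{sec:introduction}

When immunity to a disease is temporary, individuals pass repeatedly through the susceptible, infected, and recovered compartments. The SIRS model describes this cycle, and its network version couples several populations through a matrix of contact rates. The first question about such a model is whether a single threshold separates extinction from a stable endemic state. For one population, Lyapunov functions give a global answer \cite{KW}. A global answer is also classical for the network SIS model \cite{LY}, whose flow preserves the componentwise order. The SIRS flow does not.

For general networks, one line of work relies on linearization. Hethcote and Thieme \cite{HT} study epidemic models with subpopulations by means of a sublinear fixed-point map, and exclude unstable eigenvalues by comparing an eigenvector with the endemic state itself; see \cite{OSS} for a recent use of their method. Gatti and Como \cite{GC} treat the network SIRS model with an arbitrary irreducible interaction matrix. Their main result \cite[Theorem~3]{GC} states that, if $R_0>1$, the disease-free equilibrium is unstable and attracts exactly the infection-free states, and the endemic equilibrium is locally asymptotically stable. They prove the last claim by applying Gershgorin's theorem to a rescaled Schur complement that depends on a complex parameter. In both approaches the spectral step gives local stability only. Uniqueness of the endemic equilibrium, instability of the disease-free one, and the region of attraction of the latter each need a further argument.

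A second line of work uses Lyapunov functions. Guo, Li, and Shuai \cite{GLS} settled the multigroup SIR model with vital dynamics by summing Volterra-type logarithmic functions with weights determined by the graph. With loss of immunity, global results are available under additional conditions on the parameters \cite{MEK,TTJ,YDY}, or for rank-one interaction matrices and homogeneous recovery rates \cite{LTY}, \cite[Proposition~2]{GC}. For the model considered here, the general case is left as a conjecture in \cite{GC}.

In this paper, we prove the main theorem of \cite{GC}, under its original hypotheses, with a single Lyapunov function. We compute its derivative exactly at one node and then apply Jensen's inequality once to sum over the network. This one computation replaces the spectral step and all three further arguments just listed, and it also proves the conjecture. The logarithmic terms and the network weights are those of \cite{GLS}. Using conservation of the population to cancel a cross term against a function of the recovered fraction is also a known device: it appears, with quadratic functions, in the rank-one case \cite[Proposition~2]{GC}, where it is adapted from \cite{LTY}. What is new, to the best of our knowledge, is the coefficient of the recovered term in \eqref{eq:U} and the resulting identity \eqref{eq:key}. No result of \cite{GC} is used. We rely only on basic facts about ordinary differential equations, the Perron--Frobenius theorem, and the theorems of Lyapunov and LaSalle.

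Section~\ref{sec:model} sets up the model and Section~\ref{sec:equilibria} constructs an endemic equilibrium. Section~\ref{sec:stability} contains the main theorem, preceded for completeness by the case $R_0\le1$. Two routine proofs are given in the appendices.

\section{Network SIRS epidemic model}\label{sec:model}

This section fixes the notation and records two basic properties of the solutions.

Let $\V$ be a nonempty finite set of populations. Throughout the paper, the recovery rates $\gamma_i$ and the loss-of-immunity rates $\delta_i$ are positive, and the interaction matrix $W$ in $\R_+^{\V\times\V}$ is irreducible, i.e., the directed graph with links $\{(i,j):W_{ij}>0\}$ is strongly connected. The susceptible, infected, and recovered fractions of population $i$ obey
\begin{equation}\label{eq:sirs}
\begin{cases}
\dot x_i=\delta_i z_i-x_i(Wy)_i\\[2pt]
\dot y_i=x_i(Wy)_i-\gamma_i y_i\\[2pt]
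\dot z_i=\gamma_i y_i-\delta_i z_i\,.
\end{cases}
\end{equation}
Inequalities between vectors, strict or not, are meant in every entry. The state space is
$$\X=\{(x,y,z):\ x,y,z\ge\0,\ x+y+z=\1\}\,,$$
and stability is understood relative to it. We write $\X^\circ$ for the set of states in $\X$ with $x,y,z>\0$.

\begin{lemma}\label{lem:wellposed}
Each initial state in $\X$ determines a unique solution of \eqref{eq:sirs}, which exists and stays in $\X$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The standard argument is in Appendix~\ref{app:wellposed}.
\end{proof}

The next fact will allow us to take logarithms along every solution that carries some infection.

\begin{proposition}\label{prop:positive}
For a solution of \eqref{eq:sirs} starting in $\X$:
\begin{enumerate}
\item[(i)] if $y(0)=\0$, the solution converges to $(\1,\0,\0)$;
\item[(ii)] if $y(0)\ne\0$, the solution lies in $\X^\circ$ for all $t>0$.
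\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:positive}.
\end{proof}

\section{Equilibrium points}\label{sec:equilibria}

The state $(\1,\0,\0)$ is the \emph{disease-free} equilibrium, and an equilibrium with $y\neq\0$ is called \emph{endemic}. Let $M_{ij}=W_{ij}/\gamma_i$. The basic reproduction number is the spectral radius
$$R_0=\rho(M)\,.$$
By the Perron--Frobenius theorem \cite[Chapter~2]{BP}, the spectral radius of a nonnegative irreducible matrix is an eigenvalue with positive right and left eigenvectors.

At this stage we need only the existence of an endemic equilibrium, since uniqueness will follow from stability. We use the familiar monotone fixed-point map \cite{HT,GC}.

\begin{proposition}\label{prop:existence}
If $R_0>1$, then \eqref{eq:sirs} has an equilibrium $(x^*,y^*,z^*)$ in $\X^\circ$.
\end{proposition}
\begin{proof}
Put $a_i=1+\gamma_i/\delta_i$ and, for $y\ge\0$,
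$$\Phi_i(y)=\frac{(My)_i}{1+a_i(My)_i}\,.$$
The map $\Phi$ is continuous, nondecreasing, and bounded. Take $u>\0$ with $Mu=R_0u$, scaled so that $1+a_iR_0u_i\le R_0$ for all $i$. Then $\Phi(u)\ge u$, so the iterates $\Phi^k(u)$ increase to a fixed point $y^*\ge u>\0$. Set $z_i^*=\gamma_iy_i^*/\delta_i>0$ and
$$x_i^*=1-y_i^*-z_i^*=1-a_iy_i^*=\frac1{1+a_i(My^*)_i}>0\,.$$
Then $x_i^*(My^*)_i=y_i^*$, and hence
\begin{equation}\label{eq:flux}
x_i^*(Wy^*)_i=\gamma_iy_i^*=\delta_iz_i^*\,,\qquad i\in\V\,.
\end{equation}
These are the equilibrium equations of \eqref{eq:sirs}.
\end{proof}

\section{Stability analysis}\label{sec:stability}

We treat the two sides of the threshold in turn. The two subsections are independent of each other.

\subsection{Stability of the disease-free equilibrium point}

For $R_0\le1$, the usual linear Lyapunov function \cite{GLS,GC} gives the following result, which is \cite[Theorem~2]{GC}.

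\begin{theorem}\label{thm:sub}
Let $W$ be nonnegative and irreducible, and let $\gamma,\delta>\0$. If $R_0\le1$, the disease-free equilibrium of \eqref{eq:sirs} is globally asymptotically stable in $\X$.
\end{theorem}
\begin{proof}
Take $v>\0$ with $v^TM=R_0v^T$ and let $L=\sum_iv_iy_i/\gamma_i$. Then
$$\dot L=\sum\nolimits_iv_ix_i(My)_i-v^Ty\le\big(R_0\max_ix_i-1\big)v^Ty\le0\,,$$
and $\dot L<0$ on $\X^\circ$. The $\omega$-limit set of a solution is invariant and $L$ is constant on it. By Proposition~\ref{prop:positive}(ii), it therefore contains no point with $y\ne\0$. Thus $y(t)\to\0$, and
$$z_i(t)=e^{-\delta_it}z_i(0)+\gamma_i\int_0^te^{-\delta_i(t-s)}y_i(s)\,ds\to0\,.$$
Stability follows from the bounds $y_i(t)\le\gamma_iL(0)/v_i$ and $z_i(t)\le z_i(0)+(\gamma_i/\delta_i)\sup_{s\ge0}y_i(s)$.
\end{proof}

\subsection{Stability of the endemic equilibrium point}

Let $R_0>1$. Fix an equilibrium $(x^*,y^*,z^*)$ in $\X^\circ$ and let $J_i>0$ be the common value of the three flows in \eqref{eq:flux}. On $\X^\circ$, introduce the positive ratios
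$$X_i=\frac{x_i}{x_i^*}\,,\quad Y_i=\frac{y_i}{y_i^*}\,,\quad Z_i=\frac{z_i}{z_i^*}\,,\quad H_i=\frac{(Wy)_i}{(Wy^*)_i}\,.$$
The function
$$g(r)=r-1-\ln r\,,\qquad r>0\,,$$
is convex and nonnegative, vanishes only at $r=1$, and tends to $+\infty$ as $r\to0$. To node $i$ we attach
\begin{equation}\label{eq:U}
U_i=x_i^*\,g(X_i)+y_i^*\,g(Y_i)+y_i^*z_i^*\,g(Z_i)\,.
\end{equation}
Without the factor $y_i^*$ in the last term, $U_i$ would be the relative entropy of $(x_i^*,y_i^*,z_i^*)$ with respect to $(x_i,y_i,z_i)$. That factor is what produces the following identity.

\begin{lemma}\label{lem:key}
Along every solution of \eqref{eq:sirs} in $\X^\circ$, and for every node $i$,
\begin{equation}\label{eq:key}
\frac{\dot U_i}{J_i}=g(H_i)-g(Y_i)-g\Big(\frac{H_iX_i}{Y_i}\Big)-D_i\,,
\end{equation}
where
$$D_i=x_i\,g\Big(\frac1{X_i}\Big)+(1-x_i)\Big[g\Big(\frac{Z_i}{X_i}\Big)+g\Big(\frac1{Z_i}\Big)\Big]\,.$$
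\end{lemma}
\begin{proof}
We drop the index $i$. By \eqref{eq:flux}, the equations of the node read
$$\dot x=J(Z-HX),\quad\dot y=J(HX-Y),\quad\dot z=J(Y-Z).$$
Since $g'(r)=1-1/r$, we get
\begin{align}
\dot U/J&=\big(1-\tfrac1X\big)(Z-HX)+\big(1-\tfrac1Y\big)(HX-Y)\nonumber\\
&\quad+\big(1-\tfrac1Z\big)\,y^*(Y-Z)\nonumber\\
&=H-Y+\big(1-\tfrac{HX}Y\big)\nonumber\\
&\quad+Z\big(1-\tfrac1X\big)+\big(1-\tfrac1Z\big)\,y^*(Y-Z)\,.\label{eq:step1}
\end{align}
From $z=z^*Z$, $x^*=x/X$, and conservation of the population,
\begin{align*}
y^*(Y-Z)&=(y+z)-(y^*+z^*)Z\\
&=(1-x)-(1-x^*)Z\\
&=(1-x)(1-Z)-xZ\big(1-\tfrac1X\big)\,.
\end{align*}
The last line of \eqref{eq:step1} is therefore equal to
$$\big(x+(1-x)Z\big)\big(1-\tfrac1X\big)+(1-x)\big(2-Z-\tfrac1Z\big)\,,$$
so that
\begin{align*}
\dot U/J&=H-Y+\big(1-\tfrac{HX}Y\big)+x\big(1-\tfrac1X\big)\\
&\quad+(1-x)\Big[\big(1-\tfrac ZX\big)+\big(1-\tfrac1Z\big)\Big]\,.
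\end{align*}
Now substitute $1-r=-g(r)-\ln r$ for $r=HX/Y$, $1/X$, $Z/X$, and $1/Z$. The terms in $g$ give $-g(HX/Y)-D$. The logarithms add up to
$$-\ln\tfrac{HX}Y+x\ln X+(1-x)\ln X=\ln Y-\ln H\,.$$
As $H-Y+\ln Y-\ln H=g(H)-g(Y)$, this proves \eqref{eq:key}.
\end{proof}

We can now prove the main theorem. It contains \cite[Theorem~3]{GC}, and the region of attraction in (ii) is the one conjectured there.

\begin{theorem}\label{thm:main}
Let $W$ be nonnegative and irreducible, and let $\gamma,\delta>\0$. If $R_0>1$, the following hold for \eqref{eq:sirs} on $\X$:
\begin{enumerate}
\item[(i)] the disease-free equilibrium is unstable, and it attracts exactly the states with $y=\0$;
\item[(ii)] there is exactly one endemic equilibrium, it is asymptotically stable, and it attracts exactly the states with $y\ne\0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e^*=(x^*,y^*,z^*)$ be given by Proposition~\ref{prop:existence}. The matrix with entries
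$$P_{ij}=W_{ij}y_j^*/(Wy^*)_i$$
is row-stochastic and irreducible, so $\pi^TP=\pi^T$ for some $\pi>\0$. Since $H_i=\sum_jP_{ij}Y_j$, Jensen's inequality gives
$$\sum_i\pi_i\,g(H_i)\le\sum_{i,j}\pi_iP_{ij}\,g(Y_j)=\sum_j\pi_j\,g(Y_j)\,.$$
By Lemma~\ref{lem:key}, the function $V=\sum_i\pi_iU_i/J_i$ thus satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-\sum\nolimits_i\pi_iD_i\qquad\text{on }\X^\circ\,.
\end{equation}
Because $0<x_i<1$, each $D_i$ is nonnegative and vanishes only if $x_i=x_i^*$ and $z_i=z_i^*$, which forces $y_i=y_i^*$. Hence $\dot V<0$ on $\X^\circ\setminus\{e^*\}$.

Moreover, $V(e^*)=0$ and $V>0$ elsewhere on $\X^\circ$. The sublevel sets of $V$ are compact subsets of $\X^\circ$, since $g(r)\to+\infty$ as $r\to0$, and they are positively invariant by \eqref{eq:Vdot}. By Lyapunov's direct method \cite[Theorems~4.1 and~4.4]{Khalil}, an equilibrium admitting a positive definite $C^1$ function with negative definite derivative is asymptotically stable and attracts every compact sublevel set of that function. So $e^*$ is asymptotically stable and attracts all of $\X^\circ$.

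By Proposition~\ref{prop:positive}, every solution with $y(0)\ne\0$ enters $\X^\circ$, and so converges to $e^*$, while every other solution converges to $(\1,\0,\0)$. This identifies both regions of attraction and rules out a second endemic equilibrium. Finally, there are states with $y\neq\0$ arbitrarily close to $(\1,\0,\0)$, and they are all attracted to $e^*\ne(\1,\0,\0)$. Hence the disease-free equilibrium is unstable.
\end{proof}

\begin{remark}
Near $e^*$ in $\X$, both $V$ and $\sum_i\pi_iD_i$ lie between two positive multiples of the squared distance from $e^*$, because $g(r)\sim(r-1)^2/2$ as $r\to1$. Then \eqref{eq:Vdot} gives $\dot V\le-cV$ near $e^*$ for some $c>0$, so $e^*$ is also locally exponentially stable. The linearization in \cite{GC} provides in addition an explicit bound on the rate, which we do not derive here.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

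For the SIRS model \eqref{eq:sirs} on a strongly connected network with $R_0>1$, changing one coefficient per node turns the classical logarithmic function into a strict Lyapunov function. Uniqueness and stability of the endemic equilibrium, instability of the disease-free equilibrium, and both regions of attraction then follow together.

The identity \eqref{eq:key} uses that each population is conserved and moves around a single cycle of three compartments. It would be interesting to know whether it has an analogue for models with a latent compartment or with migration between nodes.

\appendices

\section{Proof of Lemma~\ref{lem:wellposed}}\label{app:wellposed}

The vector field is polynomial, so solutions exist locally and are unique. Adding the three equations shows that $x_i+y_i+z_i$ is constant. At a point of the nonnegative orthant where a coordinate vanishes, the derivative of that coordinate is nonnegative. For a locally Lipschitz field, this is the standard criterion for positive invariance of the orthant. Solutions starting in $\X$ thus remain in this compact set, and consequently exist for all $t\ge0$. \hfill$\blacksquare$

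\section{Proof of Proposition~\ref{prop:positive}}\label{app:positive}

(i) The solution is $y=\0$, $z_i(t)=e^{-\delta_it}z_i(0)$, $x=\1-z$.

(ii) Fix $t>0$. Since $\dot y_i\ge-\gamma_iy_i$ for all $i$, we have $y(t)\ne\0$. A coordinate that vanishes at time $t$ has a minimum there, so its derivative vanishes too. By \eqref{eq:sirs}, at time $t$,
\begin{gather*}
x_i=0\ \Rightarrow\ z_i=0\ \Rightarrow\ y_i=0\,,\\
y_i=0\ \Rightarrow\ x_i(Wy)_i=0\,.
\end{gather*}
As $x_i+y_i+z_i=1$, the first line gives $x(t)>\0$. The second then shows that $y_i(t)=0$ forces $y_j(t)=0$ whenever $W_{ij}>0$. By irreducibility this would give $y(t)=\0$, which is false. Hence $y(t)>\0$, and the first line gives $z(t)>\0$. \hfill$\blacksquare$

\end{document}
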